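\documentclass[a4paper,oneside,11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{indentfirst}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\MF}{\mathcal{M}^2_{\mathcal{F}}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{A short proof of the stochastic maximum principle for infinitely delayed systems with convex control domain}
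\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}:
We give a short, self-contained proof of Cheng's maximum principle for Hilbert-valued stochastic systems with infinite delay in the state and the control. The control domain is convex, the dynamics are Lipschitz and differentiable, the costs have derivatives of linear growth, and the path derivatives are given by integrable kernels against a finite measure. One contraction estimate solves the state equation and, by transposition, the anticipated adjoint equation. One formula for the increment of the cost then gives the necessary condition, and also its sufficiency when the Hamiltonian and the terminal cost are convex. The proof needs no variational equation, no separate theory of anticipated backward equations and no It\^o formula.

\section{Introduction.}

Many controlled systems never lose their past entirely: old states and old decisions keep acting on the dynamics, with a weight that fades over time. The stochastic maximum principle (SMP) describes the optimal controls of such a system through an adjoint process. Since the state equation looks into the past, the adjoint equation looks into the future. It is an anticipated backward equation of the kind introduced by Peng and Yang \cite{PY}.

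For point-wise delays the SMP was obtained by Chen and Wu \cite{CW}. Moving averages were treated by {\O}ksendal, Sulem and Zhang \cite{OSZ}, and general delay measures by Guatteri and Masiero \cite{GM}. General path dependence was studied by Hu and Peng \cite{HP} in finite dimensions and by Liu, Song and Wang \cite{LSW} in Hilbert spaces. Recently Liu and Wang \cite{LW} considered integral delays together with jumps. For infinite delay, Cheng treated integral delays in finite dimensions \cite{Cheng25}, and then functional delays in Hilbert spaces \cite{Cheng}.

The subject of this paper is the main result of \cite{Cheng}. The state takes values in a Hilbert space $H$ and obeys
\begin{equation}\label{state}
\left\{\begin{aligned}
dX(t)&=b(t,X_t,v_d(t))\,dt+\sigma(t,X_t,v_d(t))\,dW(t),\qquad t\in[0,T],\\
X(t)&=\gamma(t),\quad v(t)=\varphi(t),\qquad t\leqslant0.
\end{aligned}\right.
\end{equation}
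Here $X_t$ is the whole path up to time $t$, the control $v$ takes values in a convex set, and
\begin{equation}\label{vd}
v_d(t)=\int_{[0,\infty)}\phi(t-\theta,t)\,v(t-\theta)\,\alpha(d\theta)
\end{equation}
for a bounded function $\phi$ and a finite signed measure $\alpha$. The cost to be minimized is
\begin{equation}\label{cost}
J(v)=\E\Big[\int_0^T l(t,X_t,v_d(t))\,dt+h(X(T))\Big].
\end{equation}

To our knowledge, the only earlier proof of the SMP for this problem is that of \cite{Cheng}. It solves the state equation by an a priori estimate and a Picard iteration, and does the same for a class of nonlinear anticipated backward equations. It then bounds the delay operators and their adjoints in $L^2$, proves that the difference quotients of the state converge to the solution of a variational equation, and applies It\^o's product rule. The works \cite{LSW,LW} also develop a separate theory for the backward equation. They allow unbounded operators in the dynamics, which neither \cite{Cheng} nor this paper does.

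We replace this scheme by two steps.
\begin{itemize}
\item \textbf{One estimate for both equations.} We take the drift and the diffusion of the state as the unknown. The state equation becomes a fixed point problem for a contraction on a Hilbert space. The linearization $\Theta$ of this map is a contraction too, so $\Id-\Theta$ is invertible. The adjoint equation is the linear equation for the transpose of $\Id-\Theta$, and is therefore already solved (Proposition~\ref{prop:adjoint}).

\item \textbf{One identity for both optimality conditions.} We test the adjoint equation against the difference of two actual states. This writes $J(v)-J(u)$ as a term linear in $v-u$ plus two Taylor remainders (Proposition~\ref{prop:increment}). Lipschitz dependence of the state on the control makes the remainders negligible, so the state is never differentiated. Under convexity the remainders are nonnegative, which gives sufficiency.
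\end{itemize}
The results, Theorems~\ref{thm:nec} and~\ref{thm:suf}, hold under the differentiability and kernel conditions of Assumptions~\ref{ass:diff} and~\ref{ass:kernel}. They contain Theorems~4.10 and~4.13 of \cite{Cheng}; see Remarks~\ref{rem:hyp} and~\ref{rem:filtration}. From stochastic calculus their proofs use only the basic properties of the It\^o integral and Doob's $L^2$ inequality.

The ingredients are known. The view of the adjoint process as a dual variable goes back to Bismut \cite{Bismut}. Closest to our method are Backhoff and Silva \cite{BS}. For finite-dimensional systems without delay, they identify It\^o processes with their integrands, note that the linearized constraint is bijective, and identify adjoint states with Lagrange multipliers. Our Lemma~\ref{lem:dual} is a version of their Proposition~3.1. Solving a backward equation by the Riesz theorem is the transposition method of L\"u and Zhang \cite{LZ}. As reported in \cite{LSW}, a functional-analytic argument was already used in \cite{HP}, where it led to an adjoint equation of Volterra type. Exponentially weighted norms are due to Bielecki \cite{Bielecki}. Increment formulas go back to Rozonoer \cite{Rozonoer} and underlie the usual proofs of sufficiency, including the one in \cite{Cheng}. Our contribution is to combine these devices into a short proof of the infinite-delay theorem.

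Section~\ref{sec:pre} solves the state equation and puts backward equations in dual form. Section~\ref{sec:dual} transposes a delay. Section~\ref{sec:smp} proves the SMP, and Section~\ref{sec:lq} specializes it to a linear-quadratic problem.

\section{Preliminary.}\label{sec:pre}

\subsection{Notations and the basic estimate.}

Fix $T,\lambda>0$. Let $(\Omega,\mathcal F,\{\mathcal F_t\},P)$ satisfy the usual conditions, with $\mathcal F_t=\mathcal F_0$ for $t<0$, and let $W$ be an $m$-dimensional $\{\mathcal F_t\}$-Brownian motion. We write $E_t$ for conditional expectation given $\mathcal F_t$. For processes, ``a.e.'' refers to $dt\otimes dP$. Hilbert spaces are real, separable and identified with their duals. The symbols $\cL$ and $\cL_2$ denote spaces of bounded and Hilbert--Schmidt operators, and $|\cdot|$ is the norm of the space at hand. The constant $C$ may change from line to line.

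Let $H$ and $\cU$ be Hilbert spaces. The fading-memory space $\cC=C_\lambda((-\infty,T];H)$ consists of the continuous paths $x$ with $e^{\lambda s}x(s)\to0$ as $s\to-\infty$. It is a separable Banach space under $|x|=\sup_{s\leqslant T}e^{\lambda s}|x(s)|$. We give $\cC\times\cU$ the sum norm, and write $x_t=x(\cdot\wedge t)$ for the stopped path. Coefficients that depend on the segment $\{x(t-\theta)\}_{\theta\geqslant0}$ are included, because the segment is the image of $x_t$ under a linear map that is bounded in the fading-memory norm, uniformly in $t\in[0,T]$.

For a Hilbert space $F$, let $\MF(s,T;F)$ be the space of progressively measurable $F$-valued processes on the time interval from $s$ to $T$ that are square integrable for $dt\otimes dP$. For a process $Z$ with values in a Banach space and $\beta\geqslant0$, put
\[
\|Z\|_\beta^2=\E\int_0^Te^{-\beta t}|Z(t)|^2dt,\qquad \|Z\|=\|Z\|_0 .
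\]
These norms are all equivalent. We work in the Hilbert space
\[
\cM=\MF\big(0,T;H\times\cL_2(\mathbb R^m,H)\big),\qquad (y,z)_{\cM}=\E\int_0^T\langle y(t),z(t)\rangle\,dt .
\]
For $z=(f,g)\in\cM$, set $Iz(t)=0$ for $t\leqslant0$ and
\[
Iz(t)=\int_0^tf\,ds+\int_0^tg\,dW,\qquad Sz(t)=(Iz)_t,\qquad t\in[0,T].
\]
Thus $Sz$ is a continuous adapted $\cC$-valued process.

\begin{lemma}\label{lem:basic}
Let $c=(T+4)e^{2\lambda T}$. For $z\in\cM$, $t\in[0,T]$ and $\beta>0$,
\[
\E\sup_{s\leqslant t}|Iz(s)|^2\leqslant(T+4)\,\E\int_0^t|z(s)|^2ds,
\qquad
\|Sz\|_\beta^2\leqslant\frac c\beta\,\|z\|_\beta^2 .
\]
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality,
\[
\sup_{s\leqslant t}|Iz(s)|^2\leqslant(T+4)\Big(\int_0^t|f|^2ds+\frac14\sup_{0\leqslant s\leqslant t}\Big|\int_0^sg\,dW\Big|^2\Big).
\]
Doob's inequality and the It\^o isometry give the first bound. Hence $\E|Sz(t)|^2\leqslant c\,\E\int_0^t|z|^2ds$. Multiply by $e^{-\beta t}$, integrate in $t$, and use $\int_s^Te^{-\beta t}dt\leqslant e^{-\beta s}/\beta$.
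\end{proof}

\subsection{The infinitely delayed state equation.}

Let $\gamma\in L^2(\mathcal F_0;C_\lambda((-\infty,0];H))$. We extend it by the value $\gamma(0)$ on $[0,T]$, so that $\gamma\in L^2(\mathcal F_0;\cC)$. Write
\[
a=(b,\sigma):[0,T]\times\Omega\times\cC\times\cU\to H\times\cL_2(\mathbb R^m,H).
\]

\begin{assumption}\label{ass:lip}
The process $a(\cdot,e)$ is progressively measurable for each $e\in\cC\times\cU$, and $a(\cdot,0)\in\cM$. For some constant $L>0$, the map $a(t,\cdot)$ is $L$-Lipschitz a.e.
\end{assumption}

From now on $\beta=4cL^2$, so that Lemma~\ref{lem:basic} gives
\begin{equation}\label{half}
L\|Sz\|_\beta\leqslant\tfrac12\|z\|_\beta,\qquad z\in\cM.
\end{equation}

\begin{theorem}\label{thm:state}
Under Assumption~\ref{ass:lip}, for each $w\in\MF(0,T;\cU)$ the equation
\[
dX(t)=b(t,X_t,w(t))\,dt+\sigma(t,X_t,w(t))\,dW(t),\qquad X=\gamma\ \text{ on }(-\infty,0],
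\]
has a unique continuous adapted solution. It has the form $X=\gamma+Iz^w$ with $z^w\in\cM$, and
\[
\|z^w-z^{w'}\|_\beta\leqslant2L\|w-w'\|_\beta .
\]
\end{theorem}

\begin{proof}
By \eqref{half}, the map $z\mapsto a(\cdot,\gamma+Sz,w)$ is a $\frac12$-contraction of $(\cM,\|\cdot\|_\beta)$. Let $z^w$ be its fixed point. Then $X=\gamma+Iz^w$ is a solution, since $X_t=\gamma+Sz^w(t)$. The estimate follows from
\[
\|z^w-z^{w'}\|_\beta\leqslant\tfrac12\|z^w-z^{w'}\|_\beta+L\|w-w'\|_\beta .
\]

Let $X'$ be any other solution, and let $\tau=T\wedge\inf\{t:|X(t)-X'(t)|\geqslant1\}$. The process $z(t)=\mathbf 1_{\{t\leqslant\tau\}}[a(t,X_t,w(t))-a(t,X'_t,w(t))]$ is bounded, and $Iz=(X-X')(\cdot\wedge\tau)$. Thus $|z|\leqslant L|Sz|$, and \eqref{half} forces $z=0$. So $X=X'$ on $[0,\tau]$, and $\tau=T$ by continuity.
\end{proof}

\subsection{Backward equations in dual form.}

Let $\xi\in L^2(\mathcal F_T;H)$. Let $k$ be a jointly measurable $H$-valued process, not necessarily adapted, with $\int_0^T|k|\,dt\in L^2(\Omega)$. We always take a progressively measurable version of $E_t[k(t)]$, and consider
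\begin{equation}\label{bsde}
p(t)=\xi+\int_t^TE_s[k(s)]\,ds-\int_t^Tq\,dW-\big(N(T)-N(t)\big),\qquad t\in[0,T].
\end{equation}

\begin{definition}\label{def:sol}
A pair $y=(p,q)\in\cM$ solves \eqref{bsde} if the equation holds for a c\`adl\`ag adapted version of $p$ and some square-integrable c\`adl\`ag martingale $N$, where $N(0)=0$ and $N(T)$ is orthogonal in $L^2(\Omega;H)$ to all integrals $\int_0^Tg\,dW$ with $g\in\MF(0,T;\cL_2(\mathbb R^m,H))$.
\end{definition}

The term $N$ is the usual correction for a filtration larger than that of $W$; see \cite{EPQ} and Remark~\ref{rem:filtration}.

\begin{lemma}\label{lem:dual}
A pair $y=(p,q)\in\cM$ solves \eqref{bsde} if and only if
\begin{equation}\label{weak}
(y,z)_{\cM}=\E\Big[\langle\xi,Iz(T)\rangle+\int_0^T\langle k(t),Iz(t)\rangle\,dt\Big]\qquad\text{for all }z\in\cM.
\end{equation}
In that case $\E\sup_{t\in[0,T]}|p(t)|^2<\infty$.
\end{lemma}

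\begin{proof}
Put $\bar k(t)=E_t[k(t)]$. For a bounded random variable $\eta\geqslant0$, Doob's inequality gives
\[
\E\Big[\eta\int_0^T|\bar k|\,dt\Big]\leqslant\E\int_0^TE_t[\eta]\,|k(t)|\,dt
\leqslant2\|\eta\|_{L^2(\Omega)}\Big\|\int_0^T|k|\,dt\Big\|_{L^2(\Omega)} .
\]
Hence $\int_0^T|\bar k|\,dt\in L^2(\Omega)$. By Lemma~\ref{lem:basic}, all integrals below therefore converge absolutely. Set
\[
\zeta=\xi+\int_0^T\bar k\,ds,\qquad
\pi(t)=E_t[\zeta]-\int_0^t\bar k\,ds=E_t\Big[\xi+\int_t^T\bar k\,ds\Big].
\]
We take $\pi$ c\`adl\`ag. Doob's inequality gives $\E\sup_t|\pi(t)|^2<\infty$.

Since $Iz$ is adapted, $k$ may be replaced by $\bar k$ in \eqref{weak}. Let $z=(f,g)$. We apply Fubini's theorem to the terms in $f$, and $\int_0^tg\,dW=E_t[\int_0^Tg\,dW]$ to the terms in $g$. The right-hand side of \eqref{weak} becomes
\[
\E\int_0^T\langle\pi,f\rangle\,dt+\E\Big\langle\zeta,\int_0^Tg\,dW\Big\rangle .
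\]
By the It\^o isometry, \eqref{weak} is thus equivalent to
\begin{equation}\label{two}
p=\pi\ \text{ a.e.},\qquad \zeta-\int_0^Tq\,dW\ \text{ is orthogonal to all }\int_0^Tg\,dW .
\end{equation}
If \eqref{two} holds, then \eqref{bsde} holds with $p=\pi$ and $N(t)=E_t[\zeta]-E_0[\zeta]-\int_0^tq\,dW$, and this $N$ has the required properties. Conversely, let $y$ solve \eqref{bsde}. Conditioning on $\mathcal F_t$ gives $p=\pi$, and taking $t=0$ gives $\zeta-\int_0^Tq\,dW=p(0)+N(T)$. This proves \eqref{two}.
\end{proof}

\section{Dual operators of infinite delays.}\label{sec:dual}

A delay is transposed by the standard change of variables, also used in \cite[Section~3]{Cheng}. Its $L^1$ form is enough for us.

\begin{lemma}\label{lem:shift}
Let $\nu$ be a finite signed Borel measure on $[0,\infty)$ and $F$ a Hilbert space. Let $\kappa:[0,T]\times[0,\infty)\to F$ be integrable for $dt\otimes|\nu|$. Then
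\[
\kappa^\nu(s)=\int_{[0,T-s]}\kappa(s+\theta,\theta)\,\nu(d\theta)
\]
exists for almost every $s\in[0,T]$, and $\int_0^T|\kappa^\nu|\,ds\leqslant\int_0^T\!\int|\kappa|\,d|\nu|\,dt$. If $x:(-\infty,T]\to F$ is Borel, vanishes on $(-\infty,0]$, and $|\kappa(t,\theta)|\,|x(t-\theta)|$ is integrable for $dt\otimes|\nu|$, then
\[
\int_0^T\!\int_{[0,\infty)}\langle\kappa(t,\theta),x(t-\theta)\rangle\,\nu(d\theta)\,dt=\int_0^T\langle\kappa^\nu(s),x(s)\rangle\,ds .
\]
\end{lemma}

\begin{proof}
For fixed $\theta\leqslant T$, the substitution $t=s+\theta$ maps $[0,T-\theta]$ onto $[\theta,T]$. Tonelli's theorem then gives existence and the bound. Fubini's theorem gives the identity, because $x(t-\theta)=0$ for $t<\theta$.
\end{proof}

Fix a bounded real Borel function $\phi$ and a finite signed Borel measure $\alpha$ on $[0,\infty)$. For $v\in\MF(-\infty,T;\cU)$ define $v_d$ by \eqref{vd}. For $Q\in\MF(0,T;\cU)$ put
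\[
(\mathcal A^*Q)(t)=E_t\Big[\int_{[0,T-t]}\phi(t,t+\theta)\,Q(t+\theta)\,\alpha(d\theta)\Big].
\]

\begin{corollary}\label{cor:control}
Both $v_d$ and $\mathcal A^*Q$ belong to $\MF(0,T;\cU)$. If $v$ vanishes on $(-\infty,0]$, then
\[
\|v_d\|\leqslant C\|v\|,\qquad
\E\int_0^T\langle Q,v_d\rangle\,dt=\E\int_0^T\langle\mathcal A^*Q,v\rangle\,dt .
\]
\end{corollary}

\begin{proof}
The process $v_d$ is progressively measurable by Fubini's theorem. Minkowski's integral inequality and Jensen's inequality give the $L^2$ bounds, with $C=\sup|\phi|\cdot|\alpha|([0,\infty))$. Apply Lemma~\ref{lem:shift} for each $\omega$ with $\nu=\alpha$, $\kappa(t,\theta)=\phi(t-\theta,t)Q(t)$ and $x=v$. Its integrability conditions follow from the Cauchy--Schwarz inequality in $t$. Then take expectations and use that $v$ is adapted.
\end{proof}

\section{Optimal Control Problem.}\label{sec:smp}

\subsection{Formulation and assumptions.}

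Let $U\subset\cU$ be nonempty and convex, and let $\varphi\in\MF(-\infty,0;\cU)$ take values in $U$. The set $\cU_{ad}$ of admissible controls consists of the $U$-valued $v\in\MF(-\infty,T;\cU)$ that equal $\varphi$ on $(-\infty,0]$. We minimize \eqref{cost} over $\cU_{ad}$, subject to \eqref{state}.

\begin{assumption}\label{ass:diff}
(Integrability and differentiability)
\begin{enumerate}
\item[(i)] For $e\in\cC\times\cU$ and $\xi\in H$, the processes $a(\cdot,e)$ and $l(\cdot,e)$ are progressively measurable and $h(\xi)$ is $\mathcal F_T$-measurable. Moreover $a(\cdot,0)\in\cM$ and $\E\int_0^T|l(t,0)|\,dt+\E|h(0)|<\infty$.
\item[(ii)] There is a constant $L>0$ such that, a.e., the maps $a(t,\cdot)$, $l(t,\cdot)$ and $h$ are Fr\'echet differentiable and satisfy, for all $e$ and $\xi$,
\[
|Da(t,e)|\leqslant L,\qquad|Dl(t,e)|\leqslant L(1+|e|),\qquad|Dh(\xi)|\leqslant L(1+|\xi|).
\]
\end{enumerate}
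\end{assumption}

By the mean value inequality, Assumption~\ref{ass:lip} holds and $l$, $h$ grow at most quadratically. Theorem~\ref{thm:state} with $w=v_d$ gives a unique state $X^v$ for each $v\in\cU_{ad}$. The process
\[
e^v(t)=(X^v_t,v_d(t))
\]
and the variable $X^v(T)$ are square integrable, so $J(v)$ is finite.

Fix $u\in\cU_{ad}$. For $\Phi=a,b,\sigma,l$, let $\Phi^u_x(t)$ be the partial derivative of $\Phi(t,\cdot)$ in the path variable at $e^u(t)$. A derivative applied to a progressively measurable direction is progressively measurable, as a limit of difference quotients.

\begin{assumption}\label{ass:kernel}
(Kernels along $u$) There are a finite signed Borel measure $\nu$ on $[0,\infty)$ and kernels $K_b$, $K_\sigma$, $K_l$, with values in $\cL(H,H)$, $\cL(H,\cL_2(\mathbb R^m,H))$, $\cL(H,\mathbb R)$ respectively, such that for $\Phi=b,\sigma,l$:
\begin{enumerate}
\item[(i)] $K_\Phi(t,\theta)\xi$ is jointly measurable in $(t,\omega,\theta)$ for each $\xi\in H$;
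\item[(ii)] the process $M_\Phi(t)=\int|K_\Phi(t,\theta)|\,|\nu|(d\theta)$ is bounded if $\Phi=b,\sigma$, and $\|M_l\|<\infty$;
\item[(iii)] a.e., for every $x\in\cC$ that vanishes on $(-\infty,0]$,
\[
\Phi^u_x(t)\,x_t=\int_{[0,\infty)}K_\Phi(t,\theta)\,x(t-\theta)\,\nu(d\theta).
\]
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:hyp}
The non-anticipative derivative of \cite{Cheng} is the restriction of the Fr\'echet derivative to paths stopped at $t$. Hence Assumptions~4.1--4.3 of \cite{Cheng} imply ours, with $\nu=\alpha$. As in that paper, the kernels evaluated along $(X^u,u_d)$ are understood to be jointly measurable, which is needed to write the adjoint equation. We use neither the continuity of the derivatives nor the second kernel bound, called $M$ in \cite[Assumption~3.3]{Cheng}. We also allow $h$ to grow quadratically and $M_l$ to be unbounded.
\end{remark}

\subsection{Necessary Conditions.}

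For $e=(x,v)\in\cC\times\cU$ and $y=(p,q)$, the Hamiltonian is
\[
\cH(t,e,y)=\langle a(t,e),y\rangle+l(t,e)=\langle b(t,e),p\rangle+\langle\sigma(t,e),q\rangle+l(t,e).
\]
For a process $y=(p,q)\in\cM$, put
\[
k^y(t)=\int_{[0,T-t]}\Big[K_b(t+\theta,\theta)^*p(t+\theta)+K_\sigma(t+\theta,\theta)^*q(t+\theta)+K_l(t+\theta,\theta)^*1\Big]\nu(d\theta).
\]
The adjoint equation, understood as in Definition~\ref{def:sol}, is
\begin{equation}\label{adjoint}
-dp(t)=E_t[k^y(t)]\,dt-q(t)\,dW(t)-dN(t),\qquad p(T)=Dh(X^u(T)).
\end{equation}
Integrating over $[0,T-t]$ amounts to extending the integrands by zero after time $T$, as is done in \cite{Cheng}. We write $\cH^u_x(t)$ and $\cH^u_v(t)$ for the partial derivatives of $\cH(t,\cdot,y(t))$ at $e^u(t)$.

\begin{proposition}\label{prop:adjoint}
Under Assumptions~\ref{ass:diff} and~\ref{ass:kernel}, equation \eqref{adjoint} has a unique solution $y=(p,q)\in\cM$. It satisfies
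\begin{equation}\label{duality}
(y,z)_{\cM}=\E\Big[\langle Dh(X^u(T)),Iz(T)\rangle+\int_0^T\cH^u_x(t)\,Sz(t)\,dt\Big]\qquad\text{for all }z\in\cM.
\end{equation}
\end{proposition}

\begin{proof}
For any $y\in\cM$ we have $k^y=\kappa^\nu$, where
\[
\kappa(t,\theta)=K_b(t,\theta)^*p(t)+K_\sigma(t,\theta)^*q(t)+K_l(t,\theta)^*1 .
\]
This function is measurable because $H$ is separable, and
\[
\int_0^T\!\int|\kappa|\,d|\nu|\,dt\leqslant\int_0^T\big(M_b|p|+M_\sigma|q|+M_l\big)\,dt\in L^2(\Omega).
\]
Apply Lemma~\ref{lem:shift} to the bounded path $x=Iz$. It gives $\int_0^T|k^y|\,dt\in L^2(\Omega)$ and, by Assumption~\ref{ass:kernel}(iii),
\[
\int_0^T\langle k^y(t),Iz(t)\rangle\,dt=\int_0^T\cH^u_x(t)\,Sz(t)\,dt .
\]
By Lemma~\ref{lem:dual}, $y$ therefore solves \eqref{adjoint} if and only if it satisfies \eqref{duality}.

Now set
\[
\Theta z=a^u_x\,Sz,\qquad
\ell(z)=\E\Big[\langle Dh(X^u(T)),Iz(T)\rangle+\int_0^Tl^u_x(t)\,Sz(t)\,dt\Big].
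\]
Then \eqref{duality} reads $(y,(\Id-\Theta)z)_{\cM}=\ell(z)$ for all $z\in\cM$. The linear functional $\ell$ is bounded, by Lemma~\ref{lem:basic} and the growth of $Dl$ and $Dh$. By \eqref{half} we have $\|\Theta z\|_\beta\leqslant\frac12\|z\|_\beta$, so $\Id-\Theta$ has a bounded inverse on $\cM$. Hence exactly one $y$ satisfies \eqref{duality}, namely the Riesz representative of $\ell\circ(\Id-\Theta)^{-1}$.
\end{proof}

\begin{remark}\label{rem:filtration}
The adjoint equation of \cite{Cheng} is \eqref{adjoint} with $N=0$. By uniqueness, any solution of that equation is the pair just constructed, so the theorems below apply to it. If the filtration is generated by $\mathcal F_0$ and $W$, then every square-integrable martingale starting at zero is a stochastic integral. In that case $N=0$ and $p$ is continuous.

For a general filtration $N$ cannot be dropped. Take $H=\mathbb R$, $b=\sigma=l=0$ and $h(\xi)=\eta\xi$, where $\eta$ is a fair random sign, independent of $W$ and revealed at time $T/2$. Then $p(t)=E_t[\eta]$ jumps at $T/2$.
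\end{remark}

From now on $y$ is the solution of \eqref{adjoint}. Since $|\cH^u_v|\leqslant L(1+|y|+|e^u|)$, we may define
\[
G=\mathcal A^*\cH^u_v\in\MF(0,T;\cU).
\]
We also introduce the Taylor remainders
\begin{align*}
r(t,e)&=\cH(t,e^u(t)+e,y(t))-\cH(t,e^u(t),y(t))-D_e\cH(t,e^u(t),y(t))\,e,\\
r_h(\xi)&=h(X^u(T)+\xi)-h(X^u(T))-\langle Dh(X^u(T)),\xi\rangle .
\end{align*}

\begin{proposition}\label{prop:increment}
Under Assumptions~\ref{ass:diff} and~\ref{ass:kernel}, every $v\in\cU_{ad}$ satisfies
\begin{equation}\label{increment}
\begin{aligned}
J(v)-J(u)={}&\E\int_0^T\langle G,v-u\rangle\,dt\\
&+\E\int_0^Tr\big(t,e^v(t)-e^u(t)\big)\,dt+\E\,r_h\big(X^v(T)-X^u(T)\big).
\end{aligned}
\end{equation}
\end{proposition}

\begin{proof}
Let $z=a(\cdot,e^v)-a(\cdot,e^u)\in\cM$. Then $Iz=X^v-X^u$ and $e^v-e^u=(Sz,(v-u)_d)$. By the definition of $\cH$,
\[
J(v)-J(u)=\E\int_0^T\big[\cH(t,e^v,y)-\cH(t,e^u,y)\big]dt+\E\big[h(X^v(T))-h(X^u(T))\big]-(y,z)_{\cM}.
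\]
Substitute \eqref{duality} for $(y,z)_{\cM}$. This cancels the first-order terms in the state, and leaves the two remainders and $\E\int_0^T\langle\cH^u_v,(v-u)_d\rangle\,dt$. By Corollary~\ref{cor:control}, the last term equals $\E\int_0^T\langle G,v-u\rangle\,dt$.
\end{proof}

\begin{theorem}\label{thm:nec}
(Necessary condition) Let Assumption~\ref{ass:diff} hold, let $u$ be an optimal control along which Assumption~\ref{ass:kernel} holds, and let $(p,q)$ solve \eqref{adjoint}. Then, for almost every $(t,\omega)\in[0,T]\times\Omega$,
\begin{equation}\label{smp}
\Big\langle E_t\Big[\int_{[0,T-t]}\phi(t,t+\theta)\,\cH^u_v(t+\theta)\,\alpha(d\theta)\Big],\,w-u(t)\Big\rangle\geqslant0\qquad\text{for all }w\in U.
\end{equation}
\end{theorem}

\begin{proof}
Fix $v\in\cU_{ad}$. The controls $v^n=u+(v-u)/n$, $n\geqslant1$, are admissible because $U$ is convex. Put $\delta_n=e^{v^n}-e^u$ and $\xi_n=X^{v^n}(T)-X^u(T)$. Corollary~\ref{cor:control}, Theorem~\ref{thm:state} and Lemma~\ref{lem:basic} give
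\[
\|\delta_n\|+\|\xi_n\|_{L^2(\Omega)}\leqslant C/n .
\]
The squares of these bounds are summable, so $\delta_n\to0$ a.e.\ and $\xi_n\to0$ a.s.

By the mean value inequality,
\[
|r(t,e)|\leqslant\Lambda(t)|e|+L|e|^2,\qquad\text{where }\Lambda=2L(1+|y|+|e^u|),\quad\|\Lambda\|<\infty .
\]
Let $\rho_n=\min\{\Lambda,\,|r(\cdot,\delta_n)|/|\delta_n|\}$, with $\rho_n=0$ where $\delta_n=0$. Fr\'echet differentiability gives $\rho_n\to0$ a.e., so $\|\rho_n\|\to0$ by dominated convergence. Whichever term attains the minimum, we have $|r(\cdot,\delta_n)|\leqslant\rho_n|\delta_n|+L|\delta_n|^2$. Therefore
\[
\E\int_0^T|r(t,\delta_n(t))|\,dt\leqslant\|\rho_n\|\,\|\delta_n\|+L\|\delta_n\|^2=o(1/n).
\]
The same argument on $\Omega$, with $2L(1+|X^u(T)|)$ in place of $\Lambda$, gives $\E|r_h(\xi_n)|=o(1/n)$. By optimality and \eqref{increment},
\begin{equation}\label{integrated}
0\leqslant\lim_{n\to\infty}n\big(J(v^n)-J(u)\big)=\E\int_0^T\langle G,v-u\rangle\,dt .
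\end{equation}

For $w\in U$, the set $B=\{(t,\omega)\in(0,T]\times\Omega:\langle G(t),w-u(t)\rangle<0\}$ is progressively measurable. The control equal to $w$ on $B$ and to $u$ elsewhere is admissible, so \eqref{integrated} shows that $B$ is null. Let $w$ run through a countable dense subset of $U$. By continuity in $w$, \eqref{smp} holds outside a single null set.
\end{proof}

\subsection{Sufficient Conditions.}

The converse follows from the same identity.

\begin{theorem}\label{thm:suf}
(Sufficient condition) Let Assumption~\ref{ass:diff} hold, let Assumption~\ref{ass:kernel} hold along $u\in\cU_{ad}$, and let $y=(p,q)$ solve \eqref{adjoint}. Suppose that $\cH(t,\cdot,y(t))$ is convex a.e.\ and that $h$ is convex a.s. If \eqref{smp} holds a.e., then $u$ is optimal.
\end{theorem}

\begin{proof}
Convexity gives $r\geqslant0$ and $r_h\geqslant0$. For every $v\in\cU_{ad}$, condition \eqref{smp} gives $\langle G,v-u\rangle\geqslant0$ a.e. All three terms on the right of \eqref{increment} are thus nonnegative.
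\end{proof}

\section{Application.}\label{sec:lq}

Take $U=\cU$ and the linear-quadratic data
\begin{gather*}
b(t,x,v)=A_1(t)x+B_1(t)v,\qquad\sigma(t,x,v)=A_2(t)x+B_2(t)v,\\
l(t,x,v)=\tfrac12|A_3(t)x|^2+\tfrac12\langle R(t)v,v\rangle,\qquad h(\xi)=\tfrac12|\xi|^2 .
\end{gather*}
All operators are uniformly bounded and strongly progressively measurable, $A_3(t)$ maps $\cC$ to $H$, and $R(t)$ is symmetric and nonnegative. We suppose that each $A_i$ has a kernel $K_i$ as in Assumption~\ref{ass:kernel}(i) and (iii), with $\int|K_i(t,\theta)|\,|\nu|(d\theta)$ bounded.

Along any $u\in\cU_{ad}$ we may take $K_b=K_1$, $K_\sigma=K_2$ and $K_l(t,\theta)\xi=\langle A_3(t)X^u_t,K_3(t,\theta)\xi\rangle$. Then $M_l(t)\leqslant C|X^u_t|$, so Assumptions~\ref{ass:diff} and~\ref{ass:kernel} hold. The Hamiltonian and $h$ are convex. By Theorems~\ref{thm:nec} and~\ref{thm:suf}, $u$ is optimal if and only if
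\[
E_t\Big[\int_{[0,T-t]}\phi(t,t+\theta)\,\big(B_1^*p+B_2^*q+Ru_d\big)(t+\theta)\,\alpha(d\theta)\Big]=0\qquad\text{a.e.}
\]
Unlike in the formula displayed in \cite[Section~5]{Cheng}, the term containing $R$ stays under the integral, because the cost is charged on $u_d$. If $\alpha$ is the unit mass at $0$, $\phi\equiv1$ and $R$ is uniformly positive, the condition becomes $u=-R^{-1}(B_1^*p+B_2^*q)$.

\section{Conclusion.}

For a convex control domain and under Assumptions~\ref{ass:diff} and~\ref{ass:kernel}, the infinite-delay SMP follows from the estimate \eqref{half} and the identity \eqref{increment}. The infinite length of the memory adds no work, because two controlled states always share their history before time $0$. The kernels serve only to rewrite \eqref{duality} as a backward equation. We have not treated unbounded operators or jumps, and it would be of interest to see how far the same argument shortens the proofs in \cite{LSW,LW}.

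\end{document}
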